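# Tensor-based image fusion with bandwise low-rank variability: An algebraic algorithm and an exact threshold for square images

Claude

*Autonomous unpublished manuscript*

**Abstract** – We study noiseless hyperspectral and multispectral image fusion with inter-image variability, assuming that the hyperspectral image retains the spatial Tucker ranks of the scene. The CT-STAR recovery theorem requires the spatial ranks of the scene and of the variability to sum to at most the side length of the hyperspectral image. We bound only the rank of the variability in each band, so that its multilinear rank may be full. We give a polynomial-time algebraic algorithm whose guarantee strictly contains that theorem. We then consider square images with equal spatial ranks, attained in every multispectral band, and generic variability. For all sizes and ranks in this setting, we obtain necessary and sufficient conditions both for the success of the algorithm and for recoverability by any method. The two conditions coincide for one or two bands.

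## 1 Introduction

Low-rank tensor models can guarantee that a high-resolution image (HRI) is determined by a hyperspectral image (HI) and a multispectral image (MI). Such guarantees are known for the canonical polyadic, Tucker and block-term models [3, 4, 5].

Changes between the two acquisitions make the problem harder. Borsoi et al. [1, 2] modeled the HRI and the change as Tucker tensors, with spatial ranks $K_i$ and $K_{\Psi,i}$. Their algebraic method, CT-STAR, is exact under hypotheses that include

$$K_i+K_{\Psi,i}\le N_i,\qquad i=1,2, \tag{1}$$

where $N_1\times N_2$ is the size of the HI [1, Theorem 1]. Larger ranks are covered by [2, Theorem 3], which concerns global minimizers of a nonconvex cost and relies on a block-term decomposition of the MI. Later guarantees treat spectral changes in an LL1 model [6], and polyadic models in which one of the observed tensors has a unique decomposition [7].

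We remove the Tucker assumption on the change and assume only that it has rank at most $s_\ell$ in band $\ell$ of the MI. As in [1, Theorem 1], there is no noise and the HI retains the spatial ranks of the HRI. Our results are summarized below for an $M\times M$ MI with $L$ bands, an $N\times N$ HI and $K_1=K_2=K\le N$. The first two also hold for rectangular images.

- An algebraic algorithm recovers every HRI covered by the CT-STAR theorem, and certifies uniqueness whenever it returns an image (Theorem 1).
- Suppose that in two bands the change has rank at most $\min\{N-1,M-K\}$, and that the spatial degradation preserves these ranks. For *every* such change, arbitrary in the other bands, almost every HRI of spectral rank at least two is recovered (Theorem 2).
- For generic changes and every HRI whose multispectral bands have rank $K$, the exact thresholds are found (Theorem 3). Let $a=\min\{K,M-N\}$ and $b=\max\{K,M-N\}$. If $L\ge2$ and all $s_\ell$ equal $M-c$, the algorithm succeeds if and only if $L(c-a)>b-a$, and the HRI is generically recoverable if and only if $L[c^2-(c-a)_+^2]>2ab$.

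Several ingredients come from earlier work. Anchoring the spatial factors to those of the HI is the idea of CT-STAR. Shared-plus-individual low-rank models appear in [8], and the list of slice ranks is a multi-rank in the sense of [9]. Completing a matrix from a submatrix of equal rank is classical; see [10], and [11] for a different simultaneous completion problem. Our iteration resembles Wong sequences [12], and Lemma 3 is in the spirit of reflection functors [13].

**Notation:** Tensors are calligraphic, except for the variability $\Psi$. We write $\times_k$ for the mode-$k$ product, $X_{(k)}$ for the mode-$k$ matricization of $\mathcal X$, col and row for column and row spaces, and $x_+=\max\{x,0\}$. The index $i$ ranges over $\{1,2\}$, and $i'=3-i$.

## 2 Imaging model

The observations are

$$\mathcal Y_h=\mathcal Z_h\times_1P_1\times_2P_2,\qquad \mathcal Y_m=(\mathcal Z_h+\Psi)\times_3P_3,$$

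where $\mathcal Z_h,\Psi\in\mathbb R^{M_1\times M_2\times L_h}$. The matrices $P_i\in\mathbb R^{N_i\times M_i}$, with $N_i<M_i$, and $P_3\in\mathbb R^{L\times L_h}$ are known and have full row rank. Let $Y_\ell$ and $\Psi_\ell$ be the frontal slices of $\mathcal Y_m$ and $\Psi\times_3P_3$. We assume that

$$\operatorname{rank}Z_{h(i)}=\operatorname{rank}Y_{h(i)}=K_i\ge1,\qquad \operatorname{rank}\Psi_\ell\le s_\ell. \tag{2}$$

A *solution* is a tensor $\mathcal Z$ with spatial ranks at most $K_1,K_2$ such that $\mathcal Z\times_1P_1\times_2P_2=\mathcal Y_h$ and, for each $\ell$, slice $\ell$ of $\mathcal Y_m-\mathcal Z\times_3P_3$ has rank at most $s_\ell$. The HRI is *recoverable* if it is the only solution.

Choose a basis $J_i$ of $\operatorname{col}Y_{h(i)}$ and write $\mathcal Y_h=\mathcal G\times_1J_1\times_2J_2$. Let $G_\ell$ be the slices of $\mathcal G\times_3P_3$. All of these can be computed from the HI.

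For any solution, $P_i$ maps $\operatorname{col}Z_{(i)}$ isomorphically onto $\operatorname{col}J_i$, by comparison of dimensions. Solutions therefore correspond bijectively, through $\mathcal Z=\mathcal G\times_1U_1\times_2U_2$, to pairs $(U_1,U_2)$ satisfying

$$P_iU_i=J_i,\qquad \operatorname{rank}(Y_\ell-U_1G_\ell U_2^\top)\le s_\ell\quad\text{for all }\ell. \tag{3}$$

In particular, all solutions have the same spectral rank, so constraining it would add nothing.

The degraded change $D_\ell=P_1\Psi_\ell P_2^\top=P_1Y_\ell P_2^\top-J_1G_\ell J_2^\top$ is also known. We call band $\ell$ *visible* if $\operatorname{rank}D_\ell=s_\ell$.

When $K_1=K_2=K$ and $G_\ell$ is invertible, a Schur complement turns the rank constraint in (3) into

$$\operatorname{rank}H_\ell\le K+s_\ell,\qquad H_\ell=\begin{bmatrix}Y_\ell&U_1\\U_2^\top&G_\ell^{-1}\end{bmatrix}. \tag{4}$$

## 3 Proposed algorithm

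### 3.1 Algebraic solution

We use the following standard fact.

**Lemma 1.** *We have $\operatorname{rank}(A^\top HB)=\operatorname{rank}H$ if and only if $\ker H^\top+\operatorname{col}A$ and $\ker H+\operatorname{col}B$ are the whole spaces. In that case $\ker(A^\top HB)=\ker(HB)$ and $\ker(B^\top H^\top A)=\ker(H^\top A)$.*

*Proof.* Take a full-rank factorization $H=V_1V_2^\top$. Each of the two conditions says that $A^\top V_1$ and $B^\top V_2$ are injective. The kernel identities follow. ∎

The algorithm maintains matrices $A_i$ and $F_i$ for which $U_i^\top A_i$ and $U_iF_i$ are known. Their column spaces are denoted by $\mathsf A_i$ and $\mathsf F_i$. Two rules enlarge these spaces, each using the output of the other.

**Rule I.** Form the known matrix $\widetilde D=A_1^\top(Y_\ell-U_1G_\ell U_2^\top)A_2$. If it has rank $s_\ell$, Lemma 1 gives

$$U_1(G_\ell U_2^\top v)=Y_\ell v\quad(v\in A_2\ker\widetilde D),\qquad U_2(G_\ell^\top U_1^\top u)=Y_\ell^\top u\quad(u\in A_1\ker\widetilde D^\top).$$

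The vectors $G_\ell U_2^\top v$ and $G_\ell^\top U_1^\top u$ are known. Add them to $\mathsf F_1$ and $\mathsf F_2$, respectively.

**Rule II.** If $G_\ell$ is square and invertible, form the known matrix $\widetilde H=\operatorname{diag}(I,F_2)^\top H_\ell\operatorname{diag}(I,F_1)$. If it has rank $K+s_\ell$, Lemma 1 gives

$$U_2^\top v=-G_\ell^{-1}F_1x\quad((v,x)\in\ker\widetilde H),\qquad U_1^\top u=-G_\ell^{-\top}F_2y\quad((u,y)\in\ker\widetilde H^\top).$$

Add these vectors $v$ to $\mathsf A_2$ and these vectors $u$ to $\mathsf A_1$.

**Algorithm 1: Subspace propagation**

*Input:* $\mathcal Y_h,\mathcal Y_m,P_1,P_2,P_3$ and $s_1,\dots,s_L$.

1. Compute $J_i$, $\mathcal G$ and $G_\ell$. Set $A_i=P_i^\top$ and $\mathsf F_i=\{0\}$.
2. Sweep over the bands, applying each rule whose rank test is passed, until no space grows.
3. If, for each $i$, either $\mathsf A_i=\mathbb R^{M_i}$ or $\mathsf F_i=\mathbb R^{K_i}$, solve for $U_i$ and return $\mathcal G\times_1U_1\times_2U_2$. Otherwise report failure.

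There are at most $M_1+M_2+1$ sweeps. With $M=\max_iM_i$, the cost is $O(LM^4+L_hM^3)$ arithmetic operations.

For the analysis, let $U_i$ be the true factors and put

$$\mathsf N_{\ell,1}=\ker\Psi_\ell^\top,\quad \mathsf N_{\ell,2}=\ker\Psi_\ell,\quad \rho_{\ell,1}=G_\ell^\top U_1^\top,\quad \rho_{\ell,2}=G_\ell U_2^\top.$$

The left ($i=1$) and right ($i=2$) kernels of $H_\ell$ are

$$\{(v,-\rho_{\ell,i}v):v\in\mathsf N_{\ell,i}\}. \tag{5}$$

A band can pass a test only if $\operatorname{rank}\Psi_\ell=s_\ell$. For such a band, Lemma 1 describes the rules as follows.

- **(I)** If $\mathsf N_{\ell,i}+\mathsf A_i=\mathbb R^{M_i}$ for both $i$, add $\rho_{\ell,i}(\mathsf N_{\ell,i}\cap\mathsf A_i)$ to $\mathsf F_{i'}$.
- **(II)** If $G_\ell$ is invertible and $\rho_{\ell,i}\mathsf N_{\ell,i}+\mathsf F_{i'}=\mathbb R^K$ for both $i$, add $\mathsf N_{\ell,i}\cap\rho_{\ell,i}^{-1}(\mathsf F_{i'})$ to $\mathsf A_i$.

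Besides the first part of (2), the CT-STAR theorem assumes that $\Psi$ has spatial Tucker factors $B_{\Psi,i}\in\mathbb R^{M_i\times K_{\Psi,i}}$ with

$$\operatorname{rank}[J_i\ \ P_iB_{\Psi,i}]=\operatorname{rank}Y_{m(i)}=K_i+K_{\Psi,i}. \tag{6}$$

Here we read its independence hypothesis as full column rank. CT-STAR needs this reading in general, since its pseudoinverse step returns a factor orthogonal to $\ker P_i\cap\operatorname{col}Y_{m(i)}$.

**Theorem 1.** *Assume (2).*

*(a) If Algorithm 1 returns a tensor, that tensor is $\mathcal Z_h$, and $\mathcal Z_h$ is recoverable.*

*(b) The algorithm returns a tensor whenever*

$$\sum_{\ell\ \mathrm{visible}}G_\ell J_2^\top\ker D_\ell=\mathbb R^{K_1},\qquad \sum_{\ell\ \mathrm{visible}}G_\ell^\top J_1^\top\ker D_\ell^\top=\mathbb R^{K_2}. \tag{7}$$

*(c) Under (6), the observable values $s_\ell=\operatorname{rank}D_\ell$ satisfy (2) and (7).*

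*Proof.* (a) The rules use only (3). By induction, the stored values of $U_i^\top A_i$ and $U_iF_i$ are shared by all solutions.

(b) A visible band passes the test of Rule I initially, and hence at every stage. Since $U_i^\top P_i^\top=J_i^\top$, the two sums in (7) lie in $\mathsf F_1$ and $\mathsf F_2$ after one sweep.

(c) The matrices $P_iB_{\Psi,i}$ are injective, so $\operatorname{rank}D_\ell=\operatorname{rank}\Psi_\ell$ for all $\ell$. Each $\ker D_\ell$ contains $\ker(P_2B_{\Psi,2})^\top$, which $J_2^\top$ maps onto $\mathbb R^{K_2}$ by (6). The first sum in (7) is therefore $\operatorname{col}[G_1\cdots G_L]$. It is all of $\mathbb R^{K_1}$, because

$$K_1+K_{\Psi,1}=\operatorname{rank}Y_{m(1)}\le\operatorname{rank}[G_1\cdots G_L]+K_{\Psi,1}.$$

The second sum is treated in the same way. ∎

### 3.2 Recovery without genericity of the variability

The next result applies to structured changes, including those of Tucker form.

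**Theorem 2.** *Fix any $\Psi$ with $\operatorname{rank}\Psi_\ell\le s_\ell$. Let $\mathcal Z_h=\mathcal G_Z\times_1B_1\times_2B_2\times_3B_3$, with $\mathcal G_Z\in\mathbb R^{K_1\times K_2\times K_3}$ and $K_i\le N_i$. Algorithm 1 returns $\mathcal Z_h$ for almost all $(\mathcal G_Z,B_1,B_2,B_3)$ in each of the following cases.*

*(a) $K_1=K_2=K$ and $K_3\ge2$. Two visible bands satisfy $K+s_\ell\le\min_iM_i$, and one of them satisfies $s_\ell<\min_iN_i$.*

*(b) Some set of at most $K_3$ visible bands satisfies $\sum_\ell\min\{N_i-s_\ell,K_i\}\ge K_{i'}$ for both $i$.*

*Proof.* Almost surely $P_iB_i$ is injective, and the rows of $P_3B_3$ indexed by the selected bands are independent. A change of the basis $J_i$ only changes coordinates in (I) and (II). We may thus take $U_i=B_i$, with $G_\ell$ the slices of $\mathcal G_Z\times_3P_3B_3$. The selected slices are a surjective linear function of $\mathcal G_Z$, so they are jointly generic.

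(b) The space $\mathsf N_{\ell,i}\cap\operatorname{row}P_i$ has dimension $N_i-s_\ell$. Its image under a generic $B_i^\top$ has dimension $\min\{N_i-s_\ell,K_i\}$. The slices act as independent generic linear maps on these images, which gives (7). In turn, (7) shows that the HI has spatial ranks $K_i$, so Theorem 1 applies.

(a) Number the two bands $1$ and $2$, with $s_2<\min_iN_i$. Generically $G_1,G_2$ are invertible, so (2) holds. Also $U_i^\top\mathsf N_{\ell,i}=\mathbb R^K$ generically, since $\dim\mathsf N_{\ell,i}\ge K$. Both bands then pass both tests at every stage. At termination,

$$v\in\mathsf A_2\iff G_\ell U_2^\top v\in\mathsf F_1\qquad(v\in\ker\Psi_\ell,\ \ell=1,2). \tag{8}$$

Consider the subspace

$$\Lambda=\{(U_2^\top v,U_2^\top w):v\in\ker\Psi_1,\ w\in\ker\Psi_2,\ v-w\in\operatorname{row}P_2\}.$$

Visibility gives $\ker\Psi_\ell+\operatorname{row}P_2=\mathbb R^{M_2}$, so both projections of $\Lambda$ to $\mathbb R^K$ are onto. Their kernels have equal dimension, and hence have a common complement in $\Lambda$. That complement is the graph of an invertible matrix $T$, which we choose independently of $G_1,G_2$.

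Let $f\in\mathsf F_1$, and write $(G_1^{-1}f,TG_1^{-1}f)=(U_2^\top v,U_2^\top w)$ as in the definition of $\Lambda$. By (8), $v\in\mathsf A_2$. Hence $w\in\mathsf A_2$, and (8) gives $G_2TG_1^{-1}f\in\mathsf F_1$. Thus $\mathsf F_1$ is invariant under $Q=G_2TG_1^{-1}$.

Since $s_2<N_2$, we can fix a nonzero $w_0\in\ker\Psi_2\cap\operatorname{row}P_2$. The vector $f_0=G_2U_2^\top w_0$ lies in $\mathsf F_1$ and is generically nonzero. As $G_1$ varies, $Q$ ranges over all invertible matrices. The controllability determinant $\det[f_0\ Qf_0\cdots Q^{K-1}f_0]$ is therefore a nonzero rational function of $G_1$. So $\mathsf F_1=\mathbb R^K$ almost surely, and by symmetry $\mathsf F_2=\mathbb R^K$. ∎

## 4 Recoverability threshold

### 4.1 Statement

Let $M_1=M_2=M$, $N_1=N_2=N$ and $K_1=K_2=K$. For $0\le s_\ell\le M$, put $c_\ell=M-s_\ell$. Order the bands so that $c_1\ge c_2\ge\cdots$, with $c_2=0$ if $L=1$. Define

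$$a=\min\{K,M-N\},\qquad b=\max\{K,M-N\},\qquad \tau=b-\sum_\ell(c_\ell-a)_+.$$

**Theorem 3.** *Fix any $\mathcal Z_h$ that satisfies the first part of (2) and for which every slice of $\mathcal Z_h\times_3P_3$ has rank $K$. Let $\Psi_\ell=V_{\ell,1}V_{\ell,2}^\top$, where the matrices $V_{\ell,i}\in\mathbb R^{M\times s_\ell}$ have an everywhere positive joint density.*

*(a) If $\tau\le0$ or $\tau<\min\{a,c_2\}$, Algorithm 1 returns $\mathcal Z_h$ almost surely.*

*(b) Otherwise it fails almost surely. In this case, with $t=\min\{a,\tau\}$, the HRI is almost surely recoverable if and only if*

$$\sum_\ell\min\{c_\ell,t\}^2>2t\tau. \tag{9}$$

*If the reverse strict inequality holds, there are almost surely infinitely many solutions.*

**Corollary 1.** *In the setting of Theorem 3:*

*(a) For $L\le2$, Algorithm 1 succeeds almost surely if and only if the HRI is almost surely recoverable. For $L=1$ the condition is $K+s_1\le N$.*

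*(b) For $L\ge2$ and $c_\ell\equiv c$, almost sure success is equivalent to $L(c-a)>b-a$. Almost sure recoverability is equivalent to $L[c^2-(c-a)_+^2]>2ab$.*

*Proof.* (a) With at most two bands, the sum in (9) is at most $2t^2\le2t\tau$. With one band, $\tau\le0$ means $c_1\ge a+b=K+M-N$.

(b) The condition of Theorem 3(a) reduces to $\tau<a$, which is the first inequality. The second inequality can be rewritten as $L\min\{c,a\}^2>2a\tau$. This holds if $\tau<a$, and it is (9) otherwise. ∎

Thus a condition of the form (1) is the exact threshold for a single band. To prove Theorem 3, we view (4) as a completion problem, shrink it one dimension at a time, and analyze what remains.

### 4.2 Reduction of a completion problem

Fix sizes $\alpha,\beta\ge0$ and integers $n_\ell\ge\alpha+\beta$. Let $\mathsf V$ be the manifold of tuples $H=(H_\ell)$, where $H_\ell\in\mathbb R^{n_\ell\times n_\ell}$ has corank $c_\ell$. Split the rows and columns of $H_\ell$ into three groups, of sizes $\alpha$, $\beta$ and $n_\ell-\alpha-\beta$. A *completion* of $H$ is a pair $x=(X,W)\in\mathbb R^{\alpha\times\beta}\times\mathbb R^{\beta\times\alpha}$ such that

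$$\operatorname{corank}(H_\ell+\Delta(x))\ge c_\ell\ \text{ for all }\ell,\qquad \Delta(x)=\begin{bmatrix}0&X&0\\W&0&0\\0&0&0\end{bmatrix}.$$

Let $\Lambda_{\ell,1},\Lambda_{\ell,2}\subseteq\mathbb R^\alpha\times\mathbb R^\beta$ be the projections of $\ker H_\ell^\top$ and $\ker H_\ell$ to the first two groups. A *state* consists of subspaces $\mathsf E_i\subseteq\mathbb R^\alpha$ and $\mathsf E_i^*\subseteq\mathbb R^\beta$, $i=1,2$. It is *closed* if, for every $\ell$, it satisfies the following implication and the one obtained by exchanging the two groups:

> If $\Lambda_{\ell,i}$ projects onto $\mathbb R^\alpha/\mathsf E_i$ for both $i$, then every $(e,f)\in\Lambda_{\ell,i}$ with $e\in\mathsf E_i$ has $f\in\mathsf E_i^*$.

Intersections of closed states are closed. We say that *propagation succeeds* if, in the least closed state, $\mathsf E_i$ or $\mathsf E_{i'}^*$ is the whole space for each $i$.

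We follow three events: propagation succeeds, zero is the only completion, and there are infinitely many completions. They are semialgebraic by the Tarski–Seidenberg theorem [14]. Two problems are *equivalent* if each of these events, and each of their complements, is null in one problem exactly when it is null in the other. Exchanging $\alpha$ and $\beta$ gives an equivalent problem.

A product of fixed-rank matrix manifolds has irreducible Zariski closure. For a semialgebraic subset of it, three properties are therefore equivalent [14]: being null, having empty interior, and lying in the zero set of a polynomial that does not vanish on the whole product.

Let $\Gamma$ be the group of transformations $H_\ell\mapsto S_\ell^\top H_\ell T_\ell$, where $S_\ell$ and $T_\ell$ are invertible, have the block form

$$\begin{bmatrix}\ast&0&0\\0&\ast&0\\ \ast&\ast&\ast\end{bmatrix},$$

and have their first two diagonal blocks independent of $\ell$. These transformations act on $X$, $W$ and $\Lambda_{\ell,i}$ by changes of basis common to all $\ell$. They therefore preserve the three events.

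**Lemma 2.** *Let $\mathsf S\subseteq\mathsf V$ be an affine copy of a product of fixed-rank manifolds, with $\Gamma\mathsf S$ dense in $\mathsf V$. A $\Gamma$-invariant semialgebraic set $\mathsf B\subseteq\mathsf V$ is null if and only if $\mathsf B\cap\mathsf S$ is null in $\mathsf S$.*

*Proof.* If $\mathsf B$ is not null, its interior meets $\Gamma\mathsf S$. The interior is invariant, so it meets $\mathsf S$, and $\mathsf B\cap\mathsf S$ is not null.

Conversely, suppose that $\mathsf B\cap\mathsf S$ is not null, and let a polynomial $f$ vanish on $\mathsf B$. For each $\gamma\in\Gamma$, the polynomial $f\circ\gamma$ vanishes on $\mathsf B\cap\mathsf S$, hence on $\mathsf S$. By density $f$ vanishes on $\mathsf V$, so $\mathsf B$ is not null. ∎

**Lemma 3.** *If $\alpha,\beta\ge1$ and $c_k>\alpha$, then decreasing $\beta$, $c_k$ and $n_k$ by one gives an equivalent problem.*

*Proof.* Generically, both kernels of $H_k$ project onto the first $\alpha+1$ coordinates. Each then contains a vector that vanishes on the first group but not on the second. Take these two vectors as column $\alpha+\beta$ of $S_k$ and of $T_k$. The transformed tuple lies in the set $\mathsf S$ on which row and column $\alpha+\beta$ of $H_k$ vanish. So $\Gamma\mathsf S$ is dense.

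Delete that row and column from $H_k$. In the other matrices, move coordinate $\alpha+\beta$ to the third group. This identifies $\mathsf S$ with the manifold of the smaller problem. By Lemma 2, it suffices to compare the events at a generic point of $\mathsf S$.

At such a point, both kernels of $H_k$ project onto the first group, since $c_k-1\ge\alpha$. By Lemma 1, deleting the first $\alpha$ rows and columns of $H_k$ does not lower its rank. The remaining submatrix is unaffected by $\Delta(x)$. For any completion $x$, Lemma 1 applied to $H_k+\Delta(x)$ now shows that its row and column $\alpha+\beta$ vanish. Hence the last column of $X$ and the last row of $W$ are zero, and the completions are exactly those of the smaller problem.

The implication for band $k$ also forces every closed state to contain the last unit vector of $\mathbb R^\beta$ in both $\mathsf E_i^*$. Modulo that vector, the spaces $\Lambda_{\ell,i}$ are those of the smaller problem. The closed states therefore correspond, and so does the success of propagation. ∎

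### 4.3 The reduced problem

**Lemma 4.** *Let $\Delta\in\mathbb R^{n\times n}$ have rank $r$. Among the matrices $H$ of corank $c$, those with $\operatorname{corank}(H+\Delta)\ge c$ form a set of codimension at least $c^2-(c-r/2)_+^2$.*

*Proof.* Let $C$ be a basis of $\ker H^\top$, and let $R$ be a basis of a $c$-dimensional subspace of $\ker(H+\Delta)$. Then $C^\top\Delta R=0$. Put $j=\operatorname{rank}(C^\top\Delta)\le\min\{c,r\}$.

The Grassmannian of $c$-planes has dimension $c(n-c)$. Prescribing $j$ imposes codimension $(c-j)(r-j)$ on $\operatorname{col}C$. The condition $\operatorname{col}R\subseteq\ker(C^\top\Delta)$ then imposes codimension $jc$ on $\operatorname{col}R$. Given both spaces, the equations $C^\top H=0$ and $HR=-\Delta R$ leave at most $(n-c)^2$ dimensions for $H$. The total dimension is at most

$$n^2-c^2-[cr-j(r-j)].$$

The matrices of corank $c$ form a manifold of dimension $n^2-c^2$. The bracket is at least $cr-r^2/4$ if $r\le2c$, and at least $c^2$ if $r\ge2c$. ∎

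**Lemma 5.** *Let $1\le\alpha\le\beta$ and $c_\ell\le\alpha$ for all $\ell$. Put $\delta=\sum_\ell c_\ell^2-2\alpha\beta$. Propagation fails almost everywhere. The completion is unique almost everywhere if and only if $\delta>0$. If $\delta<0$, there are infinitely many completions almost everywhere.*

*Proof.* Generic kernels project injectively to each of the first two groups. The zero state is then closed, so propagation fails.

*Suppose that $\delta>0$.* Consider the pairs $(X,W)$ of ranks $(p,q)\ne(0,0)$. Put $u=(p+q)/2\in(0,\alpha]$ and $\theta=1-(1-u/\alpha)^2>0$. These pairs form a set of dimension

$$p(\alpha+\beta-p)+q(\alpha+\beta-q)\le2u(\alpha+\beta-u)=2\alpha\beta\left[1-\left(1-\tfrac u\alpha\right)\left(1-\tfrac u\beta\right)\right]\le2\theta\alpha\beta.$$

Each such pair has $\operatorname{rank}\Delta(x)=2u$. Moreover $(c_\ell-u)_+\le c_\ell(1-u/\alpha)$. By Lemma 4, the tuples that admit a given pair as a completion have codimension at least $\theta\sum_\ell c_\ell^2>2\theta\alpha\beta$. The union over all these pairs is therefore null, and there are finitely many choices of $(p,q)$.

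*Suppose that $\delta\le0$.* Define

$$\Phi(x,H')=(H'_\ell-\Delta(x))_\ell,\qquad (x,H')\in\mathbb R^{2\alpha\beta}\times\mathsf V.$$

Distinct points of $\Phi^{-1}(H)$ give distinct completions of $H$. Let $C_\ell,R_\ell$ be bases of the left and right kernels of $H'_\ell$. The tangent space to the fixed-rank manifold at $H'_\ell$ is $\{\dot H:C_\ell^\top\dot HR_\ell=0\}$. So the kernel of $d\Phi$ is isomorphic to that of

$$\varphi:\dot x\mapsto(C_\ell^\top\Delta(\dot x)R_\ell)_\ell,$$

which does not depend on $x$.

Assume first that $\varphi$ is never injective, as is the case when $\delta<0$. For almost every $H$, the rank of $d\Phi$ is maximal, hence constant, near $(0,H)$. The constant rank theorem gives a fiber of positive dimension through this point, so $H$ has infinitely many completions.

Otherwise $\delta=0$, and $\varphi$ is bijective for generic $C_\ell,R_\ell$. Fix $x_0$ with $\operatorname{rank}\Delta(x_0)=2\alpha$. Choose generic $C_\ell,R_\ell$, so that each $C_\ell^\top\Delta(x_0)R_\ell$ is invertible too. Gaussian elimination gives invertible matrices $\widehat C_\ell,\widehat R_\ell$, whose first $c_\ell$ columns span $\operatorname{col}C_\ell$ and $\operatorname{col}R_\ell$, such that

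$$\widehat C_\ell^\top\Delta(x_0)\widehat R_\ell=\operatorname{diag}(I_{2\alpha},0).$$

Define $H'_\ell$ by $\widehat C_\ell^\top H'_\ell\widehat R_\ell=\operatorname{diag}(0_{c_\ell},I_{c_\ell},2I)$. It has the chosen kernels. Since $2c_\ell\le2\alpha$, the matrix $H'_\ell-\Delta(x_0)$ also has corank $c_\ell$.

Thus $\Phi(x_0,H')\in\mathsf V$, and $\Phi$ is a local diffeomorphism at $(x_0,H')$ onto an open set of matrix tuples. Every tuple of $\mathsf V$ near $\Phi(x_0,H')$ has a completion near $x_0\neq0$. Uniqueness therefore fails on a set of positive measure. ∎

### 4.4 Proof of Theorem 3

*Step 1: passage to the completion problem.* Since $\operatorname{col}U_i\cap\ker P_i=\{0\}$, we can choose spatial coordinates in which $P_i=[0\ \ I_N]$ and the true factor is $U_i=[0\ \ J_i^\top]^\top$. This preserves the solutions, the outcome of the algorithm and null sets.

The matrices $G_\ell$ are invertible by hypothesis. Reordering the rows and columns of (4) into groups of sizes $M-N$, $K$ and $N$ gives

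$$H_\ell=\begin{bmatrix}\ast&0&\ast\\0&G_\ell^{-1}&J_2^\top\\ \ast&J_1&\ast\end{bmatrix}, \tag{10}$$

where the stars are the four blocks of $Y_\ell$. This matrix has corank $c_\ell$, and the solutions of (3) are the completions of the tuple $(H_\ell)$.

Set $\mathsf E_i=\mathsf A_i/\operatorname{row}P_i$ and $\mathsf E_i^*=\mathsf F_{i'}$. By (5), the rules (I) and (II) are the implications that define closed states. The algorithm starts at the zero state, stays inside every closed state and stops at a closed one. It therefore succeeds exactly when propagation does.

The tuples (10) form an affine copy $\mathsf S$ of the manifold of tuples $(\Psi_\ell)$ of ranks $s_\ell$. We claim that $\Gamma\mathsf S$ is dense in $\mathsf V$. A generic matrix of rank $K+s_\ell$ has blocks $(3,2)$ and $(2,3)$ of rank $K$, since $N\ge K$. By changing basis in the third row group, and adding its rows to the other groups, we can give the second block column the form in (10). The analogous operations from the third column group to itself and to the first group then do the same for the second block row. All these operations belong to $\Gamma$, which proves the claim.

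By Lemma 2, it remains to study the completion problem with sizes $(a,b)$ and coranks $c_\ell$.

*Step 2: reduction.* Apply Lemma 3 while the second size is positive and some corank exceeds $a$. If $\tau\le0$, the second size reaches zero, and propagation succeeds trivially. Otherwise we reach sizes $(a,\tau)$ and coranks $\min\{c_\ell,a\}$. If $\tau\ge a$, Lemma 5 gives part (b) with $t=a$.

Suppose that $0<\tau<a$. Then $\tau<b$, so $c_1>a$, and the first corank is now $a$. Exchange the groups and apply Lemma 3 to the first band $a-\tau$ times. The sizes become $(\tau,\tau)$ and the first corank becomes $\tau$. If $c_2\le\tau$, the coranks are $\min\{c_\ell,\tau\}$, and Lemma 5 gives part (b) with $t=\tau$.

If $c_2>\tau$, we have sizes $(j,j)$, with $j=\tau$, and the first two coranks are at least $j$ and $j+1$. Lemma 3 for the second band gives sizes $(j,j-1)$. If $j>1$, we exchange the groups and apply it to the first band, which restores the same situation with $j-1$ in place of $j$. One size eventually reaches zero, so propagation succeeds almost everywhere. This completes part (a). ∎

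## 5 Numerical comparison

Table 1 evaluates the conditions in the setting of Theorem 3, with $s_\ell\equiv s$. The entries come from the formulas and are not simulations. The spatial Tucker ranks of the change are $\min\{M,Ls\}$, so (1) requires $s\le(N-K)/L$.

Table 1: Largest admissible rank $s$ of the change in each band

| $(M,N,K,L)$ | CT-STAR condition (1) | Algorithm 1 | Any method |
|---|---|---|---|
| (100, 50, 40, 10) | 1 | 58 | 79 |
| (100, 50, 50, 4) | 0 | 49 | 64 |
| (200, 50, 30, 4) | 5 | 139 | 147 |
| (200, 50, 30, 2) | 10 | 109 | 109 |

At every entry of the last two columns, $\Psi\times_3P_3$ has full multilinear rank. A Tucker constraint on it is then empty, so no guarantee based on that constraint applies, including [2, Theorem 3].

There is also a gain over CT-STAR within the Tucker model. For $M=100$ and $N=50$, condition (1) reads $K+K_{\Psi,i}\le50$. If $L,K_3\ge2$, Theorem 2(a) allows $K=50$ together with $K_{\Psi,i}=49$, for every change with injective $P_iB_{\Psi,i}$ and almost every HRI.

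## 6 Conclusions

Rank bounds on the individual bands of the variability suffice for exact algebraic fusion, under conditions strictly weaker than those of the CT-STAR theorem. For square images whose multispectral bands all attain the common spatial rank, and for generic variability, we determined exactly when the algorithm succeeds and when recovery is possible at all. Noise and spatial HRI ranks above $N_i$ were not treated. The exact threshold for rectangular images, and efficient recovery between the two thresholds when $L\ge3$, are left open.

## References

[1] R. A. Borsoi, C. Prévost, K. Usevich, D. Brie, J. C. M. Bermudez, and C. Richard, "Tensor-based image fusion accounting for inter-image variability: Recoverability and algorithms," in *Proc. GRETSI*, Nancy, 2022.

[2] R. A. Borsoi, C. Prévost, K. Usevich, D. Brie, J. C. M. Bermudez, and C. Richard, "Coupled tensor decomposition for hyperspectral and multispectral image fusion with inter-image variability," *IEEE J. Sel. Topics Signal Process.*, vol. 15, no. 3, pp. 702–717, 2021.

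[3] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, vol. 66, no. 24, pp. 6503–6517, 2018.

[4] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE Trans. Signal Process.*, vol. 68, pp. 931–946, 2020.

[5] M. Ding and X. Fu, "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489, 2025.

[6] C. Prévost, R. A. Borsoi, K. Usevich, D. Brie, J. C. M. Bermudez, and C. Richard, "Hyperspectral super-resolution accounting for spectral variability: Coupled tensor LL1-based recovery and blind unmixing of the unknown super-resolution image," *SIAM J. Imaging Sci.*, vol. 15, no. 1, pp. 110–138, 2022.

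[7] R. A. Borsoi, K. Usevich, D. Brie, and T. Adali, "Personalized coupled tensor decomposition for multimodal data fusion: Uniqueness and algorithms," arXiv:2412.01102, 2024.

[8] E. F. Lock, K. A. Hoadley, J. S. Marron, and A. B. Nobel, "Joint and individual variation explained (JIVE) for integrated analysis of multiple data types," *Ann. Appl. Stat.*, vol. 7, no. 1, pp. 523–542, 2013.

[9] E. Kernfeld, M. Kilmer, and S. Aeron, "Tensor–tensor products with invertible linear transforms," *Linear Algebra Appl.*, vol. 485, pp. 545–570, 2015.

[10] F. Wang, "Uniqueness of low rank matrix completion and Schur complement," arXiv:2206.15018, 2022.

[11] E. N. Epperly, N. Govindarajan, and S. Chandrasekaran, "Minimal rank completions for overlapping blocks," arXiv:2106.11267, 2021.

[12] G. Ivanyos, M. Karpinski, Y. Qiao, and M. Santha, "Generalized Wong sequences and their applications to Edmonds' problems," *J. Comput. Syst. Sci.*, vol. 81, no. 7, pp. 1373–1386, 2015.

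[13] I. N. Bernstein, I. M. Gel'fand, and V. A. Ponomarev, "Coxeter functors and Gabriel's theorem," *Russian Math. Surveys*, vol. 28, no. 2, pp. 17–32, 1973.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998, ch. 2.
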